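\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{{\sf E}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\Par}{{\rm Par}}
\newcommand{\Piv}{{\rm Piv}}

\begin{document}

\title{Polynomial-Time Approximation of the Accumulate Distribution of Minimum Cut Capacity for Even Thresholds and Small Failure Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the unit-capacity edges of an undirected network fail independently, and let $\lambda$ be the minimum cut capacity of the surviving network. The accumulate distribution $Pr[\lambda\ge\delta]$ may be exponentially small, so simulation does not determine its order of magnitude. For $\delta=1$ it is the all-terminal reliability, for which Guo and Jerrum gave a fully polynomial randomized approximation scheme (FPRAS). In this paper, we give an FPRAS for every even $\delta$ and every network, provided that each failure probability is at most $c/\delta$, where $c>0$ is an absolute constant. The order $1/\delta$ is optimal: unless NP${}={}$RP, there is no FPRAS for $\delta\ge12$ and a common failure probability $q$ with $C/\delta\le q<1$, where $C$ is another absolute constant. The proof combines a spectral gap criterion, which involves only ensemble averages, with parity properties of near-minimum cuts.
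\end{abstract}

\section{Introduction}

When every link of a network carries one unit of information in each direction, the rate at which a node can broadcast to all the others equals the minimum cut capacity $\lambda$ \cite{Ahlswede}. If links fail at random, the basic question is how likely the network is to support a given rate $\delta$. The same probability $Pr[\lambda\ge\delta]$ tells how likely the network is to tolerate any $\delta-1$ further failures.

Wadayama and Fujii called this probability the accumulate distribution, and bounded it from below for a weighted Erd\H{o}s--R\'enyi ensemble by means of the average cut weight distribution \cite{WF}. Their bound is informative while the expected number of deficient cuts is below one. It is natural to ask for the probability itself, on an arbitrary network and beyond that range. For example, on a cycle of $k$ double edges with failure probability $q$,
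\[
Pr[\lambda\ge2]=(1-q^2)^k+kq^2(1-q)^{2k-2}.
\]
This is exponentially small for every fixed $q>0$. An estimate is therefore useful only if its \emph{relative} error is small.

Several approximation schemes are known for related quantities. Karger gave an FPRAS for the complementary probability $Pr[\lambda<\delta]$ with $\delta$ fixed \cite{Karger}, but this does not approximate a small value of $Pr[\lambda\ge\delta]$. Guo and Jerrum settled the case $\delta=1$ \cite{GJ}, and Anari et al.\ extended this to matroids \cite{ALOV}. More recent work covers two-terminal reliability \cite{FFG}, as well as common bases of two matroids and linkage reliability \cite{CL}. For $\delta\ge2$, the tolerable failure patterns do not in general form a matroid, and finding a largest one includes the Hamiltonian cycle problem. To our knowledge, no FPRAS on general graphs was known for any $\delta\ge2$ and any constant $q\in(0,1)$.

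In this paper, we give an FPRAS for all even $\delta$ and all graphs, when the failure probabilities are at most $c/\delta$ (Theorem \ref{main}). We also show that, for large $\delta$, the approximation problem is NP-hard at failure probability $C/\delta$ (Theorem \ref{hard}). Odd $\delta\ge3$ is not covered by the algorithm.

The algorithm is the single-edge Glauber dynamics. Our analysis starts from a second moment identity of the kind used in the Bochner method \cite{BCDP}. The closest earlier criterion, due to Chen et al.\ \cite{CCYZ}, asks for an eigenvalue bound on the pairwise conflicts in every configuration. That bound fails here, because one edge can conflict with arbitrarily many others. We apply the identity only to coefficients that are predictable along a decision tree, an idea borrowed from the Clark--Ocone formula \cite{Privault}. This replaces the worst-case bound by an ensemble average, which we estimate by counting cuts.

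\section{Preliminaries}

In this section, we fix the notation and the ensemble, and recall some identities for cuts.

\subsection{Notation and definitions}

Let $G=(V,E)$ be an undirected graph with $k\ge2$ vertices and $n$ edges. Parallel edges are allowed and self-loops are not. All subgraphs are spanning.

An edge \emph{lies in} $X\subseteq V$ if both of its end points are in $X$, and \emph{crosses} $X$ if exactly one is. For a subgraph $H$, let $d_H(X)$ be the number of edges crossing $X$, and $d_H(X,Y)$ the number joining two disjoint sets $X$ and $Y$. We omit $H$ when it is clear. The minimum of $d_H(X)$ over non-empty proper subsets is $\lambda(H)$, and $H$ is \emph{$\delta$-connected} if $\lambda(H)\ge\delta$. A set $X$ is \emph{tight} if $d_H(X)=\delta$. A \emph{$uv$-set} is a set containing $u$ but not $v$.

A set $R$ of edges of $H$ is \emph{removable} if $H-R$ is $\delta$-connected. An edge $g$ is \emph{free} if $\{g\}$ is removable. Two distinct free edges \emph{conflict}, written $g\sim e$, if $\{g,e\}$ is not removable. In that case they cross a common set $X$ with $d_H(X)=\delta+1$.

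An FPRAS is a randomized algorithm that achieves relative error $\epsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.

\subsection{Random graph ensemble}

Each edge $e$ fails independently with a rational probability $q_e\in[0,1)$. We assume that $G$ is $\delta$-connected, since otherwise $Pr[\lambda\ge\delta]=0$. The \emph{weight} of $e$ is $x_e=q_e/(1-q_e)$. Let ${\cal I}$ be the family of removable sets of edges of positive weight, and write $x^S=\prod_{e\in S}x_e$. Then
\begin{equation}\label{Z}
Pr[\lambda\ge\delta]=Z\prod_{e\in E}(1-q_e),\qquad Z=\sum_{S\in{\cal I}}x^S .
\end{equation}
Given $\lambda\ge\delta$, the set of failed edges has the distribution $\pi(S)=x^S/Z$. The operators $\E$ and $\Var$ refer to $\pi$, and ``at $S$'' means ``in $G-S$''. We often use the relation
\begin{equation}\label{flux}
\pi(S)\,x^R=\pi(S+R),
\end{equation}
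valid for disjoint $S,R$ whose union $S+R$ belongs to ${\cal I}$.

Conditioning $\pi$ on the status of some edges gives an ensemble of the same kind: we delete the edges known to fail, and give weight zero to those known to survive. We call the result a \emph{reduced ensemble}. The original ensemble is included.

\subsection{Cut identities}

The \emph{corners} of two sets $X,Y$ are
\[
I=X\cap Y,\ \ P=X\setminus Y,\ \ Q=Y\setminus X,\ \ O=V\setminus(X\cup Y).
\]
The following standard relations \cite{Lovasz} are checked edge by edge:
\begin{align}
d(X)+d(Y)&=d(I)+d(O)+2d(P,Q),\label{sub}\\
d(X)+d(Y)&=d(P)+d(Q)+2d(I,O),\label{pos}\\
d(X)&\equiv d(I)+d(P)\pmod 2.\label{par}
\end{align}
For three sets $X_1,X_2,X_3$, let $I$ be their intersection, $O$ the complement of their union, and $P_i$ the set of vertices belonging to $X_i$ only. In the same way,
\begin{equation}\label{three}
\sum_{i=1}^3 d(X_i)\ge d(I)+\sum_{i=1}^3d(P_i)+2d(I,O).
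\end{equation}

\section{A criterion for rapid mixing}

In this section, we reduce a variance inequality for $\pi$ to an ensemble average. All sums here run over edges of positive weight.

For $F:{\cal I}\to\mathbb R$ and $g$ free at $S$, put $\nabla_gF(S)=F(S+g)-F(S)$. Define
\[
{\cal D}(F)=\E\sum_{g\ {\rm free}}x_g(\nabla_gF)^2,\qquad
M=\E\sum_{g\ {\rm free}}x_g .
\]
The \emph{conflict weight} of a free edge $e$ is $D_e(S)=\sum_{g\sim e}x_g$.

\begin{lemma}\label{criterion}
Assume that every reduced ensemble satisfies
\begin{equation}\label{moment}
\E\sum_{e\ {\rm free}}x_eD_e(1+D_e)^{11/10}\le M/160 .
\end{equation}
Then $\Var[F]\le2{\cal D}(F)$ for every $F$.
\end{lemma}

\begin{IEEEproof}
\emph{The decision tree.} The left hand side of (\ref{moment}) equals $\sum_g x_g\,\E\sum_{e\sim g}x_e(1+D_e)^{11/10}$, where the inner sum is empty unless $g$ is free. Hence, if there is an edge of positive weight, some such edge $g$ satisfies
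\begin{equation}\label{choice}
\E\sum_{e\sim g}x_e(1+D_e)^{11/10}\le \frac{1}{160}\,\pi(g\mbox{ is free}).
\end{equation}
Query whether $g\in S$, pass to the reduced ensemble, and repeat. This gives a decision tree whose leaves are the members of ${\cal I}$. Exactly $|{\cal I}|-1$ of its nodes have two possible answers.

Let $\beta$ be a real function on these nodes, extended by zero to the others. Let $\beta_g(S)$ be its value at the node where $g$ is queried on the path of $S$. Note that $\beta_g(S+g)=\beta_g(S)$ for free $g$. Define
\begin{align*}
\|\beta\|^2&=\E\sum_{g\ {\rm free}}x_g\beta_g^2,\\
\Phi\beta(S)&=\sum_{g\in S}\beta_g(S)-\sum_{g\ {\rm free}}x_g\beta_g(S).
\end{align*}
The first quantity is positive for $\beta\ne0$. By (\ref{flux}),
\begin{equation}\label{parts}
\E[F\,\Phi\beta]=\E\sum_{g\ {\rm free}}x_g\beta_g\nabla_gF .
\end{equation}
In particular, $\E[\Phi\beta]=0$.

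\emph{The second moment.} If $g$ is free at $S$, then
\begin{align*}
\nabla_g\Phi\beta={}&(1+x_g)\beta_g+\sum_{e\sim g}x_e\beta_e\\
&+\sum_{e\in S}\nabla_g\beta_e-\sum_{e\ {\rm free\ at}\ S+g}x_e\nabla_g\beta_e .
\end{align*}
Substitute this into (\ref{parts}) with $F=\Phi\beta$, and apply (\ref{flux}) to the sum over $e\in S$. The last two sums together contribute
\[
\E\sum_{(g,e)}x_gx_e(\nabla_e\beta_g)(\nabla_g\beta_e),
\]
where $g\ne e$ and $\{g,e\}$ is removable at $S$. Every term is zero. Indeed, if $g$ is queried before $e$ on the path of $S$, then $\nabla_e\beta_g(S)=0$, and the other case is symmetric. Writing $g<e$ for this order, we obtain
\begin{equation}\label{second}
\E[(\Phi\beta)^2]\ge\|\beta\|^2-\E\sum_{g\sim e,\ g<e}2x_gx_e|\beta_g\beta_e| .
\end{equation}

Let $D_{e,g}$ be the total weight of the edges that conflict with $e$ and are not queried before $g$. Put $\omega_{e,g}=(1+D_{e,g})^{11/10}$ and use
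\[
2|\beta_g\beta_e|\le\frac{\beta_e^2}{40\,\omega_{e,g}}+40\,\omega_{e,g}\beta_g^2 .
\]
For fixed $e$, the numbers $D_{e,g}$ are tail sums of the weights $x_g$, so
\[
\sum_{g\sim e}\frac{x_g}{\omega_{e,g}}\le\int_0^\infty(1+t)^{-11/10}dt=10 .
\]
Thus the terms in $\beta_e^2$ contribute at most $\|\beta\|^2/4$.

For the terms in $\beta_g^2$, condition on the node where $g$ is queried. There $\beta_g$ is constant, and $D_{e,g}$ is the conflict weight of $e$ in the reduced ensemble. By (\ref{choice}), these terms also contribute at most $\|\beta\|^2/4$. Hence (\ref{second}) gives $\E[(\Phi\beta)^2]\ge\|\beta\|^2/2$.

\emph{The variance.} It follows that $\Phi$ is injective. By counting dimensions, it maps onto the functions of mean zero. Choose $\beta$ with $\Phi\beta=F-\E[F]$. From (\ref{parts}) and the Cauchy--Schwarz inequality,
\[
\Var[F]\le\|\beta\|\sqrt{{\cal D}(F)}\le\sqrt{2\Var[F]\,{\cal D}(F)},
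\]
which proves the claim.
\end{IEEEproof}

\section{Structure of near-minimum cuts}

In this section and the next, $\delta\ge2$ is \emph{even}, and $H,H',K$ denote $\delta$-connected subgraphs of $G$.

\subsection{Preparation}

The first lemma shows that failures on opposite sides of a near-minimum cut do not interact.

\begin{lemma}\label{separate}
Assume $d_H(X)\le\delta+1$. If the edges of a removable set $R_1$ lie in $X$, and those of a removable set $R_2$ lie in $V\setminus X$, then $R_1+R_2$ is removable.
\end{lemma}

\begin{IEEEproof}
We may assume $X\ne\emptyset,V$. In $H-R_1-R_2$, every non-empty subset of $X$ or of $V\setminus X$ has $d\ge\delta$. Suppose that a non-empty proper set $Y$ has $d(Y)\le\delta-1$. Then all four corners of $X,Y$ are non-empty. By (\ref{sub}) and (\ref{pos}), they are all tight and $d(X)=\delta+1$. This contradicts (\ref{par}).
\end{IEEEproof}

\begin{lemma}\label{lattice}
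Let $uv$ be an edge of $H$. The tight $uv$-sets form a chain. The $uv$-sets with $d\le\delta+1$ are closed under union and intersection.
\end{lemma}

\begin{IEEEproof}
Let $X,Y$ be $uv$-sets with $d\le\delta+1$, neither containing the other. Since $d(I,O)\ge1$, equation (\ref{pos}) forces $d(X)=d(Y)=\delta+1$ and $d(P)=d(Q)=\delta$. This proves the first claim. By parity, $d(I)$ and $d(O)$ are odd, so both are at least $\delta+1$. By (\ref{sub}), both equal $\delta+1$.
\end{IEEEproof}

\subsection{Children and parents}

Fix a root vertex. A non-empty set is \emph{thin} if it avoids the root and has $d\le\delta+1$. An \emph{arc} is an edge with an orientation. For an arc $e=(u,v)$ of $H$, let $U(H,e)$ be the union of the thin $uv$-sets. By Lemma \ref{lattice}, it is empty or thin.

The following fact will be used several times.

\smallskip\noindent
(U) \emph{Let $R$ be removable in $H$, with $e\notin R$. If the edges of $R$ all lie in $U(H,e)$, or all lie in $U(H-R,e)$, then these two sets are equal.}

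\smallskip\noindent
Indeed, the second set contains the first. In either case no edge of $R$ crosses the second set, so it is empty or thin in $H$.

An edge $g$ is a \emph{child} of the arc $e$ in $H$ if $g\sim e$ and $g$ lies in $U(H,e)$. Let $W_e$ be the total weight of the children of $e$.

Any edge conflicting with $e$ has an end point in $U(H,e)$ for one of the two orientations of $e$. It either lies in that set or is among the at most $\delta$ other edges crossing it. Putting
\[
\eta=\delta\max_{g\in E}x_g,
\]
we therefore have, for a free edge $e=uv$,
\begin{equation}\label{DW}
D_e\le2\eta+W_{(u,v)}+W_{(v,u)} .
\end{equation}

An arc may have many children, but an edge is a child of few arcs. To see this, consider the inclusion-minimal thin sets in which $g$ lies, and let $\Par_H(g)$ be the set of arcs leaving at least one of them.

\begin{lemma}\label{parents}
(a) We have $|\Par_H(g)|\le2\delta+2\le3\delta$.

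(b) Let $g$ be a child of $e=(u,v)$ in $H$, and let $H'$ contain $e$. Assume that $g$ lies in a $uv$-set $X$ that is thin in $H'$, and that $d_H(Y)\le d_{H'}(Y)$ for all $Y\subseteq X$. Then $e\in\Par_{H'}(g)$.
\end{lemma}

\begin{IEEEproof}
(a) Suppose that there are three distinct minimal sets $X_1,X_2,X_3$. Minimality gives $d(X_1\cap X_2)\ge\delta+2$, so $Y=X_1\cup X_2$ is tight by (\ref{sub}). Again by (\ref{sub}), $X_3\cap Y$ is thin, so $X_3\subseteq Y$. By symmetry, any two of the $X_i$ have union $Y$.

The sets $B_i=Y\setminus X_i$ are therefore non-empty and disjoint, and
\[
2d(B_i,V\setminus Y)=d(Y)+d(B_i)-d(X_i)\ge\delta-1 .
\]
Since $\delta$ is even, $d(B_i,V\setminus Y)\ge\delta/2$. This gives $d(Y)\ge3\delta/2$, a contradiction. So there are at most two minimal sets.

(b) Take a minimal thin set $Y\subseteq X$ of $H'$ in which $g$ lies. It is thin in $H$, and $v\notin Y$. If $u\notin Y$, then $\{g,e\}$ would be removable in $H$ by Lemma \ref{separate}. Hence $e$ leaves $Y$.
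\end{IEEEproof}

\subsection{Blockers}

Fix an arc $e=(u,v)$ of $K$. A \emph{blocker} of $e$ is a removable set $R$ of three edges, with $e\notin R$, such that $K-R$ has a tight $uv$-set and all three edges cross every such set. Let $C(R)$ be the smallest tight $uv$-set of $K-R$. Thus $d_K(C(R))=\delta+3$.

If $C(R)$ is partitioned into non-empty sets $A$ and $B$ with $u\in A$, then
\begin{equation}\label{star}
d_K(A)+d_K(B)\ge2\delta+5 .
\end{equation}
Indeed, in $K-R$ the two terms are at least $\delta+1$ and $\delta$. The edges of $R$ add three, and the sum is odd by (\ref{par}).

We say that $h\in R$ is an \emph{anchor} of $R$ if no blocker $R'$ containing $h$ has $C(R')\subsetneq C(R)$.

\begin{lemma}\label{anchor}
For fixed $K$ and $e$, an edge $h$ is an anchor of at most $\delta(\delta+1)$ blockers.
\end{lemma}

\begin{IEEEproof}
Let $R,R'$ be blockers containing $h$, such that $C(R)$ and $C(R')$ contain the same end point of $h$. We claim that these sets are nested.

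Otherwise, all their corners are non-empty. Both $e$ and $h$ join $I$ to $O$, so (\ref{pos}) gives
\begin{equation}\label{PQ}
d(P)+d(Q)\le2\delta+2
\end{equation}
in $K$. Adding (\ref{star}) for $R$ and for $R'$ then gives $d(I)\ge\delta+4$. By (\ref{sub}), $d(O)\le\delta+2$.

By the definition of a blocker, a $uv$-set crossed by two or more edges of $R$ has $d\ge\delta+3$. Hence $h$ is the only edge of $R$ crossing $O$. The other two edges cross $Q$, so $d(Q)\ge\delta+2$. Symmetrically $d(P)\ge\delta+2$, contrary to (\ref{PQ}).

Consequently, the blockers anchored at $h$ have at most two different sets $C(R)$, one for each end point of $h$. Each set allows at most $\binom{\delta+1}{2}$ choices of the other two edges.
\end{IEEEproof}

For $T\in{\cal I}$ and an arc $e=(u,v)$ of $H=G-T$, define
\[
\Piv(T,e)=\{f\in T: f\mbox{ is a child of }e\mbox{ in }H+f\}.
\]
This set is empty unless $H$ has a tight $uv$-set. If $H$ has one, then by (U) it consists of the edges of $T$ that lie in $U(H,e)$ and cross every tight $uv$-set. In particular, any three of its edges form a blocker $R$ of $e$ in $H+R$.

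The next lemma is the key to the counting argument.

\begin{lemma}\label{seven}
Any seven edges of $\Piv(T,e)$ include a triple $R$ that has an anchor as a blocker of $e$ in $H+R$.
\end{lemma}

\begin{IEEEproof}
Let $C$ be the smallest tight $uv$-set of $H$, and let $a(f)$ be the end point of $f$ in $C$. Let ${\cal A}$ be the family of sets $A$ with $u\in A\subseteq C$ and $d_H(A)\le\delta+1$. It contains $C$ and is closed under intersection. Write $f\preceq f'$ if every member of ${\cal A}$ containing $a(f')$ contains $a(f)$.

No three edges are pairwise incomparable. Otherwise, apply (\ref{three}) to the smallest members of ${\cal A}$ containing their respective end points. All the sets $P_i$ are non-empty and $e$ joins $I$ to $O$. This gives $3\delta+3\ge4\delta+2$, which is false.

By Dilworth's theorem, the seven edges include a chain of four. From this chain we can select $f_1\preceq f_2\preceq f_3$ such that one of the following holds:
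\begin{enumerate}
\item[(i)] $f_2\not\preceq f_1$;
\item[(ii)] $f_3\preceq f_1$, so that all three are equivalent.
\end{enumerate}
Put $R=\{f_1,f_2,f_3\}$, $K=H+R$ and $a_i=a(f_i)$.

Suppose that $R$ has no anchor. Then each $f_i$ belongs to a blocker $R_i$ with $C_i=C(R_i)\subsetneq C$, and necessarily $a_i\in C_i$. If $a_l\in C_i$ for exactly $r$ indices $l$, then $d_H(C_i)=\delta+3-r$. Minimality of $C$ excludes $r=3$, and $r=2$ implies $C_i\in{\cal A}$. By the definition of $\preceq$, it follows that $C_3$ contains neither $a_1$ nor $a_2$. In case (ii), likewise, $C_1$ contains neither $a_2$ nor $a_3$.

In case (i), take $X\in{\cal A}$ containing $a_1$ but not $a_2$. Then $a_3\notin X$ and $d_K(X)=\delta+2$. Consider the corners of $X,C_3$. The union misses $a_2$, so it is not tight in $H$. It is crossed by $f_1$ and $f_3$, so $d_K(O)\ge\delta+3$. Also $d_K(P)\ge\delta+1$, since $f_1$ crosses $P$. Now (\ref{sub}) and (\ref{pos}) give
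\[
d_K(I)\le\delta+2,\qquad d_K(Q)\le\delta+2 .
\]
This contradicts (\ref{star}) for $C_3=I\cup Q$.

In case (ii), consider the corners of $C_1,C_3$. The union contains $a_1$ and $a_3$ but not $a_2$, so it is not in ${\cal A}$. Hence $d_K(O)\ge\delta+4$. Now (\ref{sub}) and (\ref{pos}) give
\[
d_K(I)\le\delta+2,\qquad d_K(P)+d_K(Q)\le2\delta+4 .
\]
This contradicts (\ref{star}) for $C_1$ or for $C_3$.
\end{IEEEproof}

\section{Ensemble average of conflict weight}

In this section, we verify (\ref{moment}) and derive the approximation scheme. A sum over $e$ involving children runs over the free arcs.

\subsection{Heavy and light children}

Fix $J\ge7$. A child $g$ of $e$ at $S$, of positive weight, is \emph{heavy} if $|\Piv(S+g,e)|>J$, and \emph{light} otherwise. Let $W_e^{+}$ and $W_e^{-}$ be the total weights of the heavy and the light children. We bound the first by restoring failed edges, and the second by letting more edges fail.

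\begin{lemma}\label{heavy}
We have $\E\sum_ex_eW_e^{+}\le1800\,\eta^3M/J^2$.
\end{lemma}

\begin{IEEEproof}
Write $j=|\Piv(T,e)|$. By (\ref{flux}), the left hand side equals
\[
\sum_{T\in{\cal I}}\pi(T)\sum_{e:\,j>J}x_e\,j,
\]
where $e$ now runs over all arcs of $G-T$. For $j>J$, Lemma \ref{seven} and double counting show that at least $\binom j3/\binom73\ge j^3/400$ triples $R\subseteq\Piv(T,e)$ have an anchor. So the sum is at most $400/J^2$ times the sum of $\pi(T)x_e$ over all anchored choices $(T,e,R)$.

Put $S=T\setminus R$, so that $\pi(T)=\pi(S)x^R$, and let $h$ be an anchor. The edge $h$ is free at $S$. It is a child of $e$ in $G-T+h$, and all edges of $R$ lie in $U(G-T,e)$. Lemma \ref{parents}(b), applied to this set, gives $e\in\Par_{G-S}(h)$.

Given $S$ and $h$, there are thus at most $3\delta$ choices of $e$, and at most $\delta(\delta+1)\le3\delta^2/2$ choices of $R$ by Lemma \ref{anchor}. Each choice has $x_ex^R\le x_h(\eta/\delta)^3$. The sum over $(T,e,R)$ is therefore at most $9\eta^3M/2$.
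\end{IEEEproof}

\begin{lemma}\label{light}
If $\eta\le1/48$, then
\[
\E\sum_{e:\,W_e^-\ge1}x_e(W_e^{-})^4\le144\,\eta J^3M .
\]
\end{lemma}

\begin{IEEEproof}
Fix $S$ and a free arc $e=(u,v)$. Take a maximal chain $X_1\subset\dots\subset X_m$ of thin $uv$-sets.

Every child crosses a member of this chain. Indeed, by Lemma \ref{lattice}, a child crosses some thin $uv$-set $Y$, and $X_1\subseteq Y\subseteq X_m$. If both of its end points were in $X_{i+1}\setminus X_i$, then $X_i\cup(Y\cap X_{i+1})$ would refine the chain.

So each child crosses a non-empty interval of the chain, and each index belongs to at most $\delta$ of these intervals. Call two children \emph{separated} if some index lies strictly between their intervals. If they are not separated, and the later starting interval starts at $i$, then the other interval contains $i$ or $i-1$.

Put $w=W_e^-$. The ordered pairs of light children that are not separated, including equal pairs, have total product weight at most $4\eta w$. Consider the sequences $(g_0,g_1,g_2,g_3)$ of pairwise separated light children, listed in increasing order of their intervals. For $w\ge1$, their total product weight is at least
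\begin{equation}\label{four}
(w^4-24\eta w^3)/24\ge w^4/48 .
\end{equation}

For such a sequence and $i\le3$, some member $Y_i$ of the chain has $g_0,\dots,g_i$ lying in it and the later edges lying in its complement. By Lemma \ref{separate}, the four edges form a removable set. Put $T=S+\{g_1,g_2,g_3\}$. Then $g_0$ is free at $T$, and Lemma \ref{parents}(b) with $X=Y_0$ gives $e\in\Par_{G-T}(g_0)$.

We claim that a given pair $(T,e)$ arises from at most $J^3$ triples $(g_1,g_2,g_3)$. Fix $g_1,\dots,g_{i-1}$, put $T_i=T\setminus\{g_1,\dots,g_{i-1}\}$, and call the possible values of $g_i$ \emph{candidates}. The tight $uv$-sets at $T_i$ form a chain. Let $C$ be its smallest member.

In any sequence under consideration, $g_i$ crosses a thin $uv$-set contained in $Y_i$, and this set is tight at $T_i$. Hence $C\subseteq Y_i$, and no later edge of the sequence crosses $C$. Since $C$ is not tight at $S$, the edge $g_i$ crosses it. Every candidate therefore crosses a non-empty initial segment of the chain of tight sets.

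Take a candidate $g$ with the shortest segment, and let $S$ be the state of a sequence in which it occurs. Each tight $uv$-set at $S+g$ is tight at $T_i$ and is crossed by $g$. It is therefore crossed by every candidate. Every candidate belongs to $S+g$, because it belongs to $T_i$ and crosses $C$. By (U), every candidate also lies in
\[
U(G-T,e)=U(G-S-g,e).
\]
Thus all candidates belong to $\Piv(S+g,e)$, which has at most $J$ elements since $g$ is light. This proves the claim.

Finally, (\ref{flux}) gives
\[
\pi(S)\,x_e\prod_{i=0}^3x_{g_i}\le\pi(T)\,x_{g_0}\,\eta/\delta .
\]
Each pair $(T,g_0)$ occurs at most $3\delta J^3$ times. Summing and using (\ref{four}), we obtain the lemma.
\end{IEEEproof}

\subsection{Variance inequality}

\begin{theorem}\label{gap}
There is an absolute constant $c>0$ such that the following holds. If $\delta\ge2$ is even, $G$ is $\delta$-connected and $q_e\le c/\delta$ for all $e$, then $\Var[F]\le2{\cal D}(F)$ for every $F:{\cal I}\to\mathbb R$.
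\end{theorem}

\begin{IEEEproof}
We take $c\le1/96$, so that $\eta\le2c\le1/48$. All implied constants below are absolute. By Lemma \ref{parents} with $H'=H$, an edge is a child of at most $3\delta$ arcs. Hence
\begin{equation}\label{first}
\E\sum_ex_eW_e\le3\eta M .
\end{equation}

For $t\ge32$, set $J=t^{3/5}$. If $W_e\ge2t$, then $W_e^+\ge t$ or $W_e^-\ge t$. Lemmas \ref{heavy} and \ref{light} give
\begin{align*}
\E\sum_{e:\,W_e\ge2t}x_e&\le\frac{1800\,\eta^3M}{tJ^2}+\frac{144\,\eta J^3M}{t^4}\\
&=O(\eta M\,t^{-11/5}).
\end{align*}
Sum this bound over dyadic ranges of $W_e$, and use (\ref{first}) for $W_e<64$. Since $21/10<11/5$,
\[
\E\sum_ex_e\bigl(W_e+W_e^{21/10}\bigr)=O(\eta M).
\]

By (\ref{DW}), the left hand side of (\ref{moment}) is $O(\eta M)$. So (\ref{moment}) holds if $c$ is small enough. Every reduced ensemble satisfies the same hypotheses, and Lemma \ref{criterion} applies.
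\end{IEEEproof}

\subsection{Accumulate distribution}

We can now state our main result, with $c$ as in Theorem \ref{gap}.

\begin{theorem}\label{main}
There is an FPRAS for $Pr[\lambda\ge\delta]$ whose input is an arbitrary undirected multigraph, an even integer $\delta\ge2$, and failure probabilities $q_e\le c/\delta$.

If the graph is $\delta$-connected, the surviving network conditioned on $\lambda\ge\delta$ can be sampled within total variation distance $\epsilon$ using $O(n(n+\log(1/\epsilon)))$ minimum cut computations.
\end{theorem}

\begin{IEEEproof}
If $\lambda(G)<\delta$, output zero. Otherwise, run the following chain on ${\cal I}$, starting from $\emptyset$. Choose an edge $g$ uniformly at random and remove it from $S$ if it is present. If $g$ is then free, add it to $S$ with probability $q_g$. One step needs one minimum cut computation.

This heat-bath chain is reversible with respect to $\pi$ and has non-negative eigenvalues. Its Dirichlet form is
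\[
\frac1n\,\E\sum_{g\ {\rm free}}q_g(\nabla_gF)^2\ge\frac{{\cal D}(F)}{2n}.
\]
By Theorem \ref{gap}, its spectral gap is at least $1/(4n)$. Since $\pi(\emptyset)\ge2^{-n}$, the distance from $\pi$ after $t$ steps is at most $2^{n/2}e^{-t/(4n)}$. This proves the sampling claim.

The reduction from counting to sampling is standard \cite{JVV}. Number the edges $e_1,\dots,e_n$, and define $Z_i$ and $\pi_i$ by giving weight zero to $e_{i+1},\dots,e_n$. Then $Z_0=1$, $Z_n=Z$ and
\[
Z_{i-1}/Z_i=\pi_i(e_i\notin S)\ge1/2 .
\]
The sampler applies to every $\pi_i$. With $O(n^2\epsilon^{-2}\log(2n))$ samples of accuracy $\epsilon/(12n)$ for each $i$, all these ratios are estimated within relative error $\epsilon/(3n)$ with probability at least $3/4$. Equation (\ref{Z}) gives the required estimate.
\end{IEEEproof}

\section{Optimality of the range}

In this section, we show that the order $1/\delta$ in Theorem \ref{main} cannot be improved. The reduction adapts the gadget of Garg, Vazirani and Yannakakis for integral flows in trees \cite{GVY}.

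We use the following consequence of \cite{Kann} and the PCP theorem. For some $\epsilon_0>0$, it is NP-hard to approximate the maximum size $\nu$ of a three-dimensional matching within the factor $1+\epsilon_0$, even if each element occurs in at most three triples.

\begin{theorem}\label{hard}
There is an absolute constant $C$ such that the following holds. Fix an integer $\delta\ge12$ and a rational $q$ with $C/\delta\le q<1$. Unless NP${}={}$RP, there is no FPRAS for $Pr[\lambda\ge\delta]$ on multigraphs in which every edge has failure probability $q$.
\end{theorem}

\begin{IEEEproof}
Take a matching instance with $m$ triples in $A_1\times A_2\times A_3$. A triple meets at most six others, so $\nu\ge m/7$.

Form a tree whose center is adjacent to all elements of $A_1\cup A_2\cup A_3$. For each triple $(a_1,a_2,a_3)$, attach two new leaves $b,b'$ to $a_1$, and create the three \emph{requests} $bb'$, $ba_2$ and $b'a_3$. The tree edges from the center to $A_1$ have budget two, and the others have budget one. A set of requests is \emph{feasible} if their tree paths respect the budgets.

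A triple contributes two requests to a feasible set only if these are $ba_2$ and $b'a_3$, and the triples that do so form a matching. Conversely, any matching can be completed by taking $bb'$ for each remaining triple. Hence the largest feasible set has size $m+\nu$.

Put $s=\lfloor\delta/12\rfloor$. Replace each request by $s$ parallel edges of failure probability $q$. Suppose that a tree edge has budget $\kappa$ and is used by $l$ requests, so that $l\le6$. Replace it by $\delta+\kappa-sl\ge\delta/2$ parallel edges which, for the moment, never fail.

A cut containing two or more tree edges always retains capacity at least $\delta$. A cut containing exactly one has $\delta+\kappa$ edges. Also, every request uses a tree edge of budget one, so at most one of its $s$ edges can fail. With $y=sq/(1-q)\ge C/24$, it follows that $Z$ is the sum of $y^{|F|}$ over the feasible sets $F$. For $y>1$,
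\[
y^{m+\nu}\le Z\le2^{3m}y^{m+\nu}.
\]
An estimate of $Z$ within a factor two determines $\nu$ up to the additive error $(3m+1)/\log_2y\le28\nu/\log_2y$. For a sufficiently large $C$, this is an approximation within $1+\epsilon_0$.

It remains to remove the edges that never fail. Replace each such edge $uv$ by a new vertex, joined to $u$ by one edge and to $v$ by $\delta-1$ edges, all with failure probability $q$. The new vertex has degree $\delta$, so all these edges survive whenever $\lambda\ge\delta$. The gadget then imposes the same condition on the remaining edges as $uv$ did. Thus $Z$ is unchanged, and (\ref{Z}) completes the reduction.
\end{IEEEproof}

\section{Conclusion}

We have shown that the accumulate distribution of the minimum cut capacity can be approximated with small relative error on every network of unit-capacity links, when $\delta$ is even and the failure probabilities are at most $c/\delta$. For large even $\delta$, Theorems \ref{main} and \ref{hard} locate the boundary of efficient approximation up to a constant factor, assuming NP${}\ne{}$RP. We have not tried to optimize the constants.

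Lemma \ref{criterion} uses only the fact that ${\cal I}$ is closed under taking subsets. It may therefore be useful for other reliability problems in which a few components conflict with many others.

The case of odd $\delta\ge3$ remains open. There, Lemma \ref{separate} already fails on a cycle whose edges have multiplicity $(\delta+1)/2$, where every two edges conflict. A proof would presumably have to treat such classes of edges exactly, instead of taking absolute values as in (\ref{second}).

\end{document}
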